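# On the number of inner steps in an inexact Picard iteration method for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard-SHSS method for $Ax-|x|=b$ is known to converge when $\|A^{-1}\|_2<1$, the inner iteration converges, and sufficiently many inner steps are taken. For real data, we study the set of all $l$ such that the method with $l$ inner steps converges for every right-hand side and initial guess. For symmetric positive definite $A$ we determine this set exactly. The condition on $l$ is an upper bound, and the method can converge globally when the exact Picard iteration cycles. For nonsymmetric $A$ and a sufficiently small iteration parameter, every cofinite set occurs under the hypotheses of the known theorem. If $\|A^{-1}\|_2<1$ is relaxed to $\|A^{-1}\|_2<1+\varepsilon$, every eventually periodic set occurs. The results are compared with published numerical experiments.

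## 1 Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value is taken componentwise. The AVE is closely tied to the linear complementarity problem, and it has a unique solution for every $b$ when $\eta:=\|A^{-1}\|_2<1$ [11]. A recent survey is [4].

The Picard iteration $Ax^{(k+1)}=|x^{(k)}|+b$ [15] requires a linear solve at each step. Following Bai and Yang [1], Salkuyeh [16] replaced this solve by several Hermitian and skew-Hermitian splitting (HSS) steps. Miao, Xiong and Wen [12] used the single-step HSS iteration of Li and Wu [6] instead and obtained the Picard-SHSS method. They proved convergence when $\eta<1$, the inner iteration is convergent, and the number $l$ of inner steps is large enough.

The case $l=1$ is a Newton-based matrix splitting method [20]. The condition given for it in [19, Corollary 3.7] requires the symmetric part of $A-I$ to be positive definite. Other methods reach the borderline cases in which $\eta=1$ [2] or that symmetric part is semidefinite [18]. For linear two-stage iterations, the classical theorems give convergence either for all large $l$ or, under sign conditions, for all $l$ [3, 5]. All of these are sufficient conditions, and they suggest that additional inner steps can do no harm.

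We ask instead: *which sets of integers occur as the set of inner step counts for which the Picard-SHSS method converges globally?* To our knowledge this has not been studied. The question is prompted by the experiments of [12], where at most ten inner steps succeed on matrices with $\eta$ above 300.

For symmetric positive definite $A$, with inner iteration matrix $T$, we show that global convergence holds if and only if
$$x^TAx>x^T|x|\quad(x\neq0)\qquad\text{and}\qquad\|T^l\|_2>\frac{\eta-1}{\eta+1}.$$
Thus, when $\eta>1$, the inner solve must be sufficiently *inaccurate*. For nonsymmetric $A$ and a small iteration parameter there need be no threshold in either direction. Under the hypotheses of [12], the method can fail on exactly any prescribed finite set of values of $l$. With $\eta$ arbitrarily close to one, it can converge on exactly any prescribed eventually periodic set, for example the even numbers.

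Section 2 recalls the method and treats symmetric matrices. Section 3 contains the nonsymmetric constructions. Section 4 returns to the test problems of [12].

## 2 The Picard-SHSS method for symmetric matrices

We first fix notation. Norms are Euclidean, $\rho(\cdot)$ is the spectral radius, $\mathbb N=\{1,2,\dots\}$, and $\mathbf e_i$ is a coordinate vector. We write $\operatorname{sym}X=(X+X^T)/2$, and $X\succ Y$ means that $X-Y$ is symmetric positive definite. The Moore–Penrose inverse is $X^+$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$.

Let $H=\operatorname{sym}A$ and $S=A-H$. Throughout, $\alpha>0$ and $M:=\alpha I+H\succ0$.

**The Picard-SHSS iteration method** [12]: *Choose $x^{(0)}\in\mathbb R^n$ and positive integers $l_0,l_1,\dots$. For $k=0,1,\dots$:*

*(a) put $x^{(k,0)}=x^{(k)}$;*

*(b) for $0\le j<l_k$, solve $Mx^{(k,j+1)}=(\alpha I-S)x^{(k,j)}+|x^{(k)}|+b$;*

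*(c) put $x^{(k+1)}=x^{(k,l_k)}$.*

Let $\mathcal L(A,\alpha)$ be the set of $l\in\mathbb N$ such that the method with $l_k\equiv l$ converges to a solution of (1) for all $b,x^{(0)}\in\mathbb R^n$. Put
$$T=M^{-1}(\alpha I-S)=I-M^{-1}A,\qquad R_l=\sum_{j=0}^{l-1}T^jM^{-1},\qquad F(x)=Ax-|x|-b.$$
Then $R_lA=I-T^l$, and the outer step is
$$x^{(k+1)}=x^{(k)}-R_{l_k}F(x^{(k)}).\tag{2}$$
If $x^*$ solves (1), an outer step with $l$ inner steps multiplies the error $x^{(k)}-x^*$ by
$$J_l(D)=T^l+R_lD=I-R_l(A-D)\tag{3}$$
for some diagonal $D$ with $\|D\|\le1$.

The hypotheses of [12, Theorem 1] are $\eta<1$ together with
$$H\succ0,\qquad \alpha>\max\Big\{0,\frac{\|S\|^2-\lambda_{\min}(H)^2}{2\lambda_{\min}(H)}\Big\}.\tag{4}$$
Condition (4) gives $\rho(T)<1$ [6]. Since $\|J_l(D)\|\le\eta+(1+\eta)\|T^l\|$, one obtains, as in [12],
$$\|T^l\|<\frac{1-\eta}{1+\eta}\quad\Longrightarrow\quad l\in\mathcal L(A,\alpha).\tag{5}$$
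So $\mathcal L(A,\alpha)$ is cofinite under those hypotheses.

When $R_l$ is nonsingular, define $G_l=2R_l^{-1}-A$. If $\rho(T)<1$, then $A$ and $R_l$ are nonsingular and
$$G_l=A(I+2W_l),\qquad W_l=(I-T^l)^{-1}T^l.\tag{6}$$

**Lemma 1.** *If $G_l$ has a real eigenvalue in $[-1,1]$, then for some $b$ the iteration with $l_k\equiv l$ has an orbit of period two.*

*Proof.* Let $v$ be a corresponding real eigenvector. The function $\xi\mapsto|\xi+v_i|-|\xi|$ takes every value in $[-|v_i|,|v_i|]$. Hence there is an $x$ with $|x+v|-|x|=-G_lv$. Choose $b$ so that $F(x)=-R_l^{-1}v$. Then
$$F(x+v)=F(x)+Av+G_lv=R_l^{-1}v,$$
so (2) interchanges $x$ and $x+v$. $\square$

The next lemma uses the condition
$$x^TAx>x^T|x|\qquad\text{for all }x\ne0.\tag{7}$$
Applying it to $\pm x$ shows that it forces $H\succ0$.

Suppose that $\tilde A=\Omega^{-1}A\Omega$ is symmetric for a positive diagonal matrix $\Omega$, where we take $\Omega=I$ if $A$ is symmetric. Call $l$ a *descent index* if $R_l$ is nonsingular and $\operatorname{sym}(\Omega^{-1}G_l\Omega)\succ I$.

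The potential in the following proof is that of Noor et al. [13], used in [7] when $A\succ I$. The argument follows the analysis of splitting methods for symmetric complementarity problems, by descent and copositivity [10, 14] and an error bound [8, 9].

**Lemma 2.** *Let $\tilde A$ be symmetric and let $(l_k)$ be a bounded sequence of descent indices. For any $b$ and $x^{(0)}$, either $x^{(k)}$ converges R-linearly to a solution of (1), or $\|x^{(k)}\|\to\infty$. The first alternative holds for all $b$ and $x^{(0)}$ if and only if $\tilde A$ satisfies (7).*

*Proof.* Since $|\Omega x|=\Omega|x|$, a change of variables in (2) lets us assume that $A$ is symmetric and $\operatorname{sym}G_{l_k}\succ I$. The function
$$E(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx$$
has gradient $F$. The absolute value is 1-Lipschitz, so
$$E(x+d)\le E(x)+F(x)^Td+\tfrac12d^T(A+I)d.$$
For $d_k=x^{(k+1)}-x^{(k)}$ we have $F(x^{(k)})=-R_{l_k}^{-1}d_k$. Therefore
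$$E(x^{(k)})-E(x^{(k+1)})\ge\tfrac12d_k^T(G_{l_k}-I)d_k\ge c_1\|d_k\|^2\ge c_2\|F(x^{(k)})\|^2,\tag{8}$$
with $c_1,c_2>0$ independent of $k$. Thus $E(x^{(k)})$ decreases to a limit $E_\infty$. If $E_\infty=-\infty$, then $\|x^{(k)}\|\to\infty$.

Suppose that $E_\infty$ is finite, so that $F(x^{(k)})\to0$. Let $D$ be a signature matrix whose orthant $\{x:Dx\ge0\}$ contains $x^{(k)}$ for infinitely many $k$. On this orthant $F(x)=(A-D)x-b$, so $b$ lies in the range of $A-D$. It follows that on the orthant
$$E(x)=E_D+\tfrac12F(x)^T(A-D)^+F(x),\qquad E_D=-\tfrac12b^T(A-D)^+b.$$
Hence $E_D=E_\infty$ for every such $D$. There are finitely many orthants, so $E(x^{(k)})-E_\infty\le C\|F(x^{(k)})\|^2$ for all large $k$. By (8), both $E(x^{(k)})-E_\infty$ and $\|d_k\|$ decay geometrically. The iterates therefore converge R-linearly to a zero of $F$.

Under (7), $E$ is bounded below, so $E_\infty$ is finite. If (7) fails at $z\ne0$, take $b=z$. Then $E(tz)\le-t\|z\|^2$ for $t>0$. Choose $x^{(0)}=tz$ with $E(x^{(0)})<\min_DE_D$. A finite $E_\infty$ would equal some $E_D$, so $E_\infty=-\infty$. $\square$

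For symmetric matrices the two lemmas leave no gap.

**Theorem 1.** *Let $A$ be symmetric, $\alpha>0$ and $\alpha I+A\succ0$. Then $l\in\mathcal L(A,\alpha)$ if and only if $A$ satisfies (7) and*
$$\|T^l\|>\frac{\eta-1}{\eta+1}.\tag{9}$$
*In that case the method converges R-linearly for every sequence $l_k\le l$. Explicitly, $\mathcal L(A,\alpha)$ is empty if (7) fails, equals $\mathbb N$ if (7) holds and $\eta\le1$, and otherwise equals*
$$\{l\in\mathbb N:l<l^*\},\qquad l^*=\frac{\log\frac{\eta+1}{\eta-1}}{\log\big(1+\frac1{\alpha\eta}\big)}.$$

*Proof.* The matrices $T$, $R_l$ and $G_l=R_l^{-1}(I+T^l)$ are symmetric positive definite functions of $A$. To an eigenvalue $a$ of $A$ corresponds the eigenvalue $g_l(a)$ of $G_l$ given by
$$\frac1{g_l(a)}=\frac1a\tanh\Big(\frac l2\log\Big(1+\frac a\alpha\Big)\Big),\qquad g_l(0)=\frac{2\alpha}l.\tag{10}$$
If $G_l\succ I$ fails, then $G_l$ has an eigenvalue in $(0,1]$, and $l\notin\mathcal L(A,\alpha)$ by Lemma 1. If $G_l\succ I$, Lemma 2 shows that $l\in\mathcal L(A,\alpha)$ exactly when (7) holds.

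Now assume (7). Then $A\succ0$, its least eigenvalue is $\lambda=1/\eta$, and $\|T^l\|=t^l$ with $t=\alpha/(\alpha+\lambda)$. The hyperbolic tangent term in (10) is concave in $a\ge0$ and vanishes at zero, so $g_l$ is increasing on $[0,\infty)$. Thus $G_l\succ I$ if and only if
$$g_l(\lambda)=\lambda\,\frac{1+t^l}{1-t^l}>1,$$
which is (9). Condition (9) persists when $l$ is decreased, so Lemma 2 covers all sequences $l_k\le l$. Solving (9) for $l$ gives the last statement. $\square$

**Example.** Condition (7) permits arbitrarily large $\eta$. Let $A$ have eigenvectors $(1,-1)^T$ and $(1,1)^T$, with eigenvalues $0<\lambda\le\Lambda$ such that $\lambda\Lambda>1$. Then
$$x^TAx=\tfrac\lambda2(x_1-x_2)^2+\tfrac\Lambda2(x_1+x_2)^2.$$
This is at least $\sqrt{\lambda\Lambda}\,|x_1^2-x_2^2|$, and it is at least $\frac{\lambda+\Lambda}2\|x\|^2$ when $x_1x_2\ge0$. Hence (7) holds. For $\lambda=1/2$, $\Lambda=7/2$ and $\alpha=5$ we obtain $\mathcal L(A,\alpha)=\{1,\dots,11\}$.

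We always have $l^*>2\alpha$, and $l^*\to2\alpha$ as $\eta\to\infty$. Consequently, *$l$ inner steps give global convergence for every symmetric matrix satisfying (7) if and only if $l\le2\alpha$.* In contrast, the exact Picard iteration has a two-cycle for some $b$ whenever $A\succ0$ and $\eta\ge1$. This is the proof of Lemma 1 with $A^{-1}$ in place of $R_l$.

The following bounds apply Lemma 2 to indefinite matrices and to some nonsymmetric ones. Part (ii) uses the energy identity behind the Householder–John theorem.

**Proposition 1.** *The integer $l$ is a descent index in each of the following cases:*

*(i) $A$ is symmetric and $2\alpha\ge l+1/l$;*

*(ii) $\tilde A=\Omega^{-1}A\Omega$ is symmetric and $l<\gamma:=\lambda_{\min}(\tilde M+\tilde M^T-\tilde A)$, where $\tilde M=\Omega^{-1}M\Omega$.*

*Proof.* (i) By (10), $g_l(a)\ge2\alpha/l>1$ for $a\ge0$, and $g_l(a)>|a|\ge1$ for $a\le-1$. For $a=-u$ with $0<u<1$, we need
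$$-\tfrac l2\log(1-u/\alpha)<\operatorname{artanh}u.$$
Both sides vanish at zero. Their derivatives are in the required order, strictly except at one point at most, because
$$l(1-u^2)+2u=l+1/l-l(u-1/l)^2\le2\alpha.$$

(ii) Conjugate all matrices by $\Omega$ and drop the tildes. For $f\ne0$, put $s_0=0$ and $s_{j+1}=s_j+u_j$, where $u_j=M^{-1}(f-As_j)$. Then $s_l=R_lf$, and telescoping gives
$$2f^Ts_l-s_l^TAs_l=\sum_{j<l}u_j^T(M+M^T-A)u_j\ge\gamma\sum_{j<l}\|u_j\|^2>0.$$
Thus $s_l\neq0$, so $R_l$ is nonsingular. The left side equals $s_l^TG_ls_l$, and by the Cauchy–Schwarz inequality it is at least $(\gamma/l)\|s_l\|^2$. $\square$

## 3 The Picard-SHSS method for nonsymmetric matrices

The method decouples on block diagonal matrices, so
$$\mathcal L(A_1\oplus A_2,\alpha)=\mathcal L(A_1,\alpha)\cap\mathcal L(A_2,\alpha).\tag{11}$$
We shall construct blocks depending on $\alpha$ such that
$$\lambda_{\min}(H)\to1\quad\text{and}\quad S\to0\qquad(\alpha\to0).\tag{12}$$
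A fixed finite direct sum of such blocks satisfies (4) for small $\alpha$. Unless stated otherwise, limits and order symbols refer to $\alpha\to0$.

We first need a criterion that applies below the threshold (5).

**Lemma 3.** *Let $A\in\mathbb R^{2\times2}$ have singular values $1<\nu_1<2\le\nu_2$, and let $u$ be a unit right singular vector for $\nu_1$. Suppose that $\rho(T)<1$ and that $K=A^TAW_l$ satisfies $u^TKu\ge5\|K\|^2>0$. Then $l\in\mathcal L(A,\alpha)$.*

*Proof.* Let $x^*$ be the unique solution, let $e=x^{(k)}-x^*$, and let $e'$ be the next error. With $y=A^{-1}(|x^{(k)}|-|x^*|)$ we have $e'=T^le+(I-T^l)y$, that is, $y=e'+W_l(e'-e)$. Therefore
$$\|e\|^2\ge\|Ay\|^2\ge\|Ae'\|^2+2e'^TK(e'-e).\tag{13}$$
In the basis of right singular vectors, write $e=(p,q)$, $e'=(p',q')$ and $\delta=p'-p$. Put $\phi(e)=K_{11}p^2+2K_{12}pq$. Expansion gives
$$2e'^TK(e'-e)=\phi(e')-\phi(e)+K_{11}\delta^2+2\delta(K_{21}q'-K_{12}q)+2K_{22}q'(q'-q).$$
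The two terms containing $\delta$ sum to at least
$$-(K_{21}q'-K_{12}q)^2/K_{11}\ge-\tfrac25(q^2+q'^2).$$
The hypothesis implies $\|K\|\le1/5$, so the last term of the expansion is at least $-\frac35(q^2+q'^2)$. By (13), the nonnegative function $V(e)=p^2+2q^2+\phi(e)$ satisfies
$$V(e)-V(e')\ge(\nu_1^2-1)p'^2+q'^2.$$
Hence the errors are square summable. $\square$

**Lemma 4.** *Let $r\in\mathbb N$. For all small $\alpha$ there is a matrix $A\in\mathbb R^{2\times2}$ with $\eta<1$, satisfying (12), such that:*

*(i) every $l\ne r$ belongs to $\mathcal L(A,\alpha)$;*

*(ii) $J_r(D)$ is nonsingular for every signature matrix $D$, and $\rho(J_r(D))>1$ for one of them.*

*Proof.* **The case $r\ge2$.** For $\theta\in(0,\pi/2)$ put
$$\varrho=\frac3{4\cos\theta},\qquad c=\sqrt{2\varrho^2-1},\qquad\psi=\arctan(3\tan\theta),\qquad B=\begin{pmatrix}1&-c\\c/2&1/2\end{pmatrix}.$$
The eigenvalues of $B$ are $\varrho\,\mathrm e^{\pm\mathrm i\theta}$. Comparing the values at $l=0,1$ gives
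$$\beta_l:=(B^l)_{11}=\varrho^l\,\frac{\sin(l\theta+\psi)}{\sin\psi}.\tag{14}$$
By the intermediate value theorem, we can fix $\theta$ with $(r-\frac12)\theta+\psi=\pi$. Then $\beta_l>0$ for $l<r$, and $\beta_r<0$.

Set $\nu=1+\alpha^{r+1/2}$, $s=c\alpha$, $\Sigma=\operatorname{diag}(1,-1)$ and
$$A=\begin{pmatrix}\nu-\dfrac{s^2}{2+\nu}&s\\-s&2\end{pmatrix}.$$
The matrix $\Sigma A$ is symmetric, with eigenvalues $\nu$ and $-2-s^2/(2+\nu)$. Their moduli are the singular values of $A$, and the eigenvectors are its right singular vectors. In particular, $\eta=1/\nu<1$. We have $A\to\operatorname{diag}(1,2)$ and $T/\alpha\to B$, and the unit eigenvector $u$ for $\nu$ can be chosen to tend to $\mathbf e_1$.

For $l>r$, we have $\|T^l\|\le\|T\|^{r+1}=O(\alpha^{r+1})$. Thus (5) applies to all these $l$ at once.

For $l<r$, the matrix $K$ of Lemma 3 satisfies $u^TKu=(\beta_l+o(1))\alpha^l$ and $\|K\|=O(\alpha^l)$. So Lemma 3 applies, which completes (i).

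Now let $l=r$. Since $R_r\to\operatorname{diag}(1,\frac12)$ and $T\to0$, all four matrices $J_r(D)$ are nonsingular. Write $\Sigma G_r-I$ in the eigenbasis of $\Sigma A$. By (6), its diagonal entries are $(2\beta_r+o(1))\alpha^r$ and $-3+o(1)$, and its other entries are $O(\alpha^r)$. Its determinant is therefore positive, so $\det(G_r-\Sigma)<0$. Because
$$J_r(-\Sigma)+I=R_r(G_r-\Sigma),$$
the matrix $J_r(-\Sigma)$ has an eigenvalue below $-1$.

**The case $r=1$.** Identify $\mathbb R^2$ with $\mathbb C$ for the purpose of writing linear maps, and let $A$ be multiplication by $a=1+\mathrm i\alpha/3$. Then $H=I$, $1-\eta\sim\alpha^2/18$, and $T$ is multiplication by $t=\alpha(1-\mathrm i/3)/(1+\alpha)$. We have $J_1(D)\to D$, and $J_1(I)$ is multiplication by $1-\mathrm i\alpha/(3+3\alpha)$. This gives (ii). All $l\ge3$ are covered by (5).

It remains to treat $l=2$. Put $z=t^2$ and $w=(1-z)/a$. Then
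$$z=\alpha^2\big(\tfrac89-\tfrac23\mathrm i\big)+O(\alpha^3),\qquad w=1+O(\alpha),\qquad|w|=1-\tfrac{17}{18}\alpha^2+O(\alpha^3).$$
For signature matrices $D$, the maps $J_2(D)$ send $e$ to $ze\pm we$ or to $ze\pm w\bar e$. Let $\varphi=\arg e$ and $f(\varphi)=|\frac89\cos2\varphi+\frac23\sin2\varphi|$. Uniformly in $e\neq0$, and with arguments taken modulo $\pi$:

- the first two maps multiply the length by at most $|w|+\frac89\alpha^2+O(\alpha^3)$ and send $\varphi$ to $\varphi+O(\alpha)$;
- the other two multiply the length by at most $|w|+f(\varphi)\alpha^2+O(\alpha^3)$ and send $\varphi$ to $-\varphi+O(\alpha)$.

The function $\kappa(\varphi)=\frac14(f(\varphi)-f(-\varphi))$ is odd, Lipschitz and $\pi$-periodic. It satisfies
$$f(\varphi)-2\kappa(\varphi)=\max\big\{\tfrac89|\cos2\varphi|,\tfrac23|\sin2\varphi|\big\}\le\tfrac89.$$
Hence each of the four maps multiplies $\|e\|\exp(\alpha^2\kappa(\arg e))$ by at most $1-\alpha^2/18+O(\alpha^3)<1$. Products of $k$ of these maps therefore tend to zero uniformly as $k\to\infty$.

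Since $J_2(D)$ is affine in $D$, a product of $k$ matrices $J_2(D_j)$ with diagonal $\|D_j\|\le1$ is a convex combination of such products. By (3), $2\in\mathcal L(A,\alpha)$. $\square$

**Theorem 2.** *Let $\mathcal B\subset\mathbb N$ be finite and nonempty. For all sufficiently small $\alpha$, depending on $\mathcal B$, there is a real matrix $A$ of order $2|\mathcal B|$ satisfying (4) and $\eta<1$, with*
$$\mathcal L(A,\alpha)=\mathbb N\setminus\mathcal B.$$
*For all $b$ in a nonempty open set and every $l\in\mathcal B$, the iteration with $l_k\equiv l$ fails to converge for almost every $x^{(0)}$.*

*Consequently, the sets $\mathcal L(A,\alpha)$ that occur under (4) and $\eta<1$ are exactly the cofinite subsets of $\mathbb N$.*

*Proof.* Take the direct sum of the blocks of Lemma 4 for $r\in\mathcal B$. By (11), every $l\notin\mathcal B$ belongs to $\mathcal L(A,\alpha)$.

Consider the block for $r$, and choose a signature matrix $D$ with $\rho(J_r(D))>1$. Let $b=(A-D)x^*$ with $Dx^*>0$. These right-hand sides form an open set, since $A-D$ is nonsingular.

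A convergent orbit must tend to the unique solution $x^*$. It is then eventually in the orthant of $x^*$, so its error eventually lies in the stable subspace of $J_r(D)$. This is a proper subspace and has measure zero. The iteration map has finitely many affine pieces, all nonsingular, so preimages of null sets are null. Thus the initial points of convergent orbits form a null set. Choosing $b$ in this way in every block proves the first two assertions.

The remaining set $\mathbb N$ occurs for $A=2I$ by Theorem 1, and (5) shows that only cofinite sets can occur. $\square$

To obtain infinitely many failures, we make convergence depend on the sign of a linear recurrence sequence.

**Lemma 5.** *Let $P$ be symmetric with simple eigenvalues, the least being $1$, with unit eigenvector $u$. Let $Z$ be skew-symmetric with $Zu\ne0$, put $B=P^{-1}(I-Z)$, and fix $c_0>0$. For all small $\alpha$ there is a matrix $A$ of the same order, satisfying (12), such that for every $l\in\mathbb N$*
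$$u^TB^lu\ge c_0\|B^l\|\ \Longrightarrow\ l\in\mathcal L(A,\alpha),\qquad u^TB^lu\le-c_0\|B^l\|\ \Longrightarrow\ l\notin\mathcal L(A,\alpha).$$

*Proof.* The matrix $A_0=\tau P-\alpha(I-Z)$ has inner iteration matrix $T_0=(\alpha/\tau)B$. For $(\tau,\alpha)$ near $(1,0)$, the eigenvalues of $A_0$ are real and simple. By the implicit function theorem, we can choose $\tau=\tau(\alpha)\to1$ so that the least of them is exactly $1$. Thus $A_0=X\Lambda X^{-1}$, where $\Lambda$ is diagonal, $\Lambda_{11}=1$, and the other diagonal entries exceed $1$ by a fixed margin. We may take $X$ to tend to an orthogonal matrix with first column $u$.

Let $X=U\Omega V^T$ be a singular value decomposition, and define $A=U^TA_0U$. Then (12) holds, and
$$\tilde A=\Omega^{-1}A\Omega=V^T\Lambda V$$
is symmetric. The matrix $\tilde A-I$ is positive semidefinite, with kernel spanned by $v=V^T\mathbf e_1$.

The vector $v$ has at least two nonzero entries. Otherwise $v=\pm\mathbf e_i$, so $A\mathbf e_i=A^T\mathbf e_i=\mathbf e_i$ and hence $ZU\mathbf e_i=0$. Since $X\mathbf e_1=U\Omega v$ is then a multiple of $U\mathbf e_i$, this contradicts $ZX\mathbf e_1\to Zu\ne0$.

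By changing the signs of corresponding columns of $U$ and $V$, we may assume that $v$ has entries of both signs. For $x\neq 0$, the two inequalities in
$$x^T\tilde Ax\ge\|x\|^2\ge x^T|x|$$
cannot then both be equalities. So $\tilde A$ satisfies (7).

Orthogonal similarity preserves the splitting $A=H+S$. By (6),
$$V(\Omega^{-1}G_l\Omega)V^T=\Lambda+K_l,\qquad K_l=2\Lambda X^{-1}(I-T_0^l)^{-1}T_0^lX.$$
Put $\epsilon_l=\|T_0^l\|$, so that $0<\epsilon_l\le\|T_0\|\to0$. Uniformly in $l$,
$$\|K_l\|=O(\epsilon_l),\qquad(K_l)_{11}=2u^TT_0^lu+o(\epsilon_l).$$
The eigenvalue $1$ of $\Lambda$ is simple and uniformly separated from the others. Hence each of $\Lambda+K_l$ and $\Lambda+\operatorname{sym}K_l$ has a real eigenvalue
$$1+(K_l)_{11}+O(\epsilon_l^2)=1+2\epsilon_l\Big(\frac{u^TB^lu}{\|B^l\|}+o(1)\Big),$$
again uniformly in $l$. The other eigenvalues of $\Lambda+\operatorname{sym}K_l$ exceed $1$.

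In the first case of the lemma, $l$ is therefore a descent index, and Lemma 2 applies. In the second, $G_l$ has an eigenvalue in $(0,1)$, and Lemma 1 applies. $\square$

**Lemma 6.** *Let $k\ge5$, $j$ and $l_0$ be positive integers. There are $P,Z,u,B$ as in Lemma 5, of order five, and $c_0>0$, such that $|u^TB^lu|\ge c_0\|B^l\|$ for all $l\in\mathbb N$, and $\{l\in\mathbb N:u^TB^lu<0\}$ is a cofinite subset of $\{l>l_0:l\equiv j\pmod k\}$.*

*Proof.* Put $\theta=2\pi/k$ and $\varrho=9/10$. Choose distinct $d_1,d_2\in(0,\varrho)\setminus\{\frac12\}$ with $d_1+d_2=2\varrho\cos\theta$, and choose $c$ with $d_1d_2(1+c^2)=\varrho^2$. With $\Pi=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, let
$$P_0^{-1}=\operatorname{diag}(1,\tfrac12,\varrho,d_1,d_2),\qquad Z_0=\tfrac13\Pi\oplus0\oplus c\Pi.$$
Then $B_0=P_0^{-1}(I-Z_0)=B_1\oplus B_2$, with blocks of orders two and three.

The eigenvalues of $B_1$ are $5/6$ and $2/3$, and
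$$\beta_l:=(B_1^l)_{11}=2(5/6)^l-(2/3)^l>0.$$
The block $B_2$ has the distinct eigenvalues $\varrho$ and $\varrho\,\mathrm e^{\pm\mathrm i\theta}$. Hence there are $x_2,y_2\in\mathbb R^3$ with
$$\gamma_l:=y_2^TB_2^lx_2=\varrho^l\big(\cos(\theta/2)-\cos((l-j)\theta)\big).$$
This sequence is negative exactly when $l\equiv j\pmod k$, and $|\gamma_l|/\varrho^l$ is bounded away from zero.

For small $\delta>0$, put
$$x=(1,0,\delta x_2^T)^T,\qquad y=(1,0,\delta y_2^T)^T,\qquad\xi=\frac{y^Tx}{y^TB_0x},\qquad C=\xi B_0.$$
Let $Y=[x,\ Cx]$ and $Y'=[y,\ 2y-C^Ty]$. The matrix $Y^TY'$ is symmetric because $y^TCx=y^Tx$. At $\delta=0$ we have $\xi=1$, the matrix $Y$ has rank two, and $Y'=P_0Y$.

Put $\Delta=Y'-P_0Y$, so that $\Delta^TY$ is symmetric. The symmetric multiple secant update (see [17])
$$\hat P=P_0+\Delta Y^++(\Delta Y^+)^T-(Y^+)^T\Delta^TYY^+$$
is symmetric, satisfies $\hat PY=Y'$, and tends to $P_0$ as $\delta\to0$. It follows that $Q=\operatorname{sym}(\hat PC)$ tends to $I$, and that $Qx=\hat Px=y$. Define
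$$P=Q^{-1/2}\hat PQ^{-1/2},\qquad B=Q^{1/2}CQ^{-1/2},\qquad u=\frac{Q^{1/2}x}{\|Q^{1/2}x\|},\qquad Z=I-PB.$$
Then $Pu=u$, and $Z$ is skew-symmetric because $\operatorname{sym}(PB)=I$. As $\delta\to0$, the triple $(P,Z,u)$ tends to $(P_0,Z_0,\mathbf e_1)$. The hypotheses of Lemma 5 therefore hold for small $\delta$. Moreover,
$$u^TB^lu=\frac{\xi^l(\beta_l+\delta^2\gamma_l)}{y^Tx}.$$
Take $\delta$ so small that this is positive for $l\le l_0$, and avoid the countably many values of $\delta$ for which some term vanishes. As $l\to\infty$, we have $\beta_l=o(\varrho^l)$ and $\|B^l\|=O((\xi\varrho)^l)$. Both assertions follow. $\square$

**Theorem 3.** *Let $\varepsilon>0$.*

*(i) For every eventually periodic set $\mathcal S\subseteq\mathbb N$ and all sufficiently small $\alpha$, depending on $\mathcal S$ and $\varepsilon$, there is a real matrix $A$ satisfying (4) and $\eta<1+\varepsilon$, with $\mathcal L(A,\alpha)=\mathcal S$.*

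*(ii) For all sufficiently small $\alpha$ there is a real $2\times2$ matrix satisfying (4) and $\eta<1+\varepsilon$ such that every infinite arithmetic progression in $\mathbb N$ meets both $\mathcal L(A,\alpha)$ and its complement.*

*Proof.* Since $\eta\le1/\lambda_{\min}(H)$, property (12) gives both (4) and $\eta<1+\varepsilon$ for small $\alpha$.

(i) If $\mathcal S=\mathbb N$, take $A=2I$. Otherwise choose $k\ge5$ and $l_0$ such that, beyond $l_0$, the set $\mathbb N\setminus\mathcal S$ is a union of residue classes modulo $k$. For each of these classes take the block supplied by Lemmas 6 and 5. Together these blocks fail only on $\mathbb N\setminus\mathcal S$, and they fail at all but finitely many of its elements. Add the matrix of Theorem 2 for the remaining elements, if there are any, and apply (11).

(ii) Apply Lemma 5 with $P=\operatorname{diag}(1,2)$ and $Z=c\Pi$, where $c$ is as in the proof of Lemma 4 and $\theta/\pi$ is irrational. Then $u^TB^lu$ is given by (14), and $\|B^l\|/\varrho^l$ is bounded. On every infinite arithmetic progression, $\sin(l\theta+\psi)$ takes values above $1/2$ and values below $-1/2$. A sufficiently small $c_0$ gives the result. $\square$

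## 4 Numerical examples

In this section we compare the theory with the results reported in [12]. We have not rerun those experiments, and the new numbers below come from closed formulas.

The test matrices of [12] are
$$A=(4+p)I+\Gamma\otimes I_m+I_m\otimes\Gamma,\qquad\Gamma=\operatorname{tridiag}(-1-Re,\ 0,\ -1+Re),$$
with $h=1/(m+1)$, $Re=qh/2$, $p\in\{0,-1\}$ and $m\in\{10,20,40,80\}$. At most ten inner steps are used, and $b$ is generated from $x_i^*=(-1)^ii$. For $q=0$ the matrix is symmetric, with least eigenvalue $a_1=4+p-4\cos\pi h$. For $p=0$ this gives $\eta$ between about $6$ and $332$, and for $p=-1$ the matrix is indefinite. Neither case is covered by (5).

**The parameter.** Let $q=0$. By Proposition 1(i) and Lemma 2, every bounded orbit with $l_k\le10$ converges R-linearly to a solution as soon as $\alpha\ge5.05$. This bound is nearly exact. If $1<\alpha<5$ and $m$ is large, then $A$ has an eigenvalue close to zero, where $g_{10}$ is close to $\alpha/5<1$. Lemma 1 then gives a two-cycle for some $b$.

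All eight experimentally optimal Picard-SHSS parameters reported for $q=0$ exceed $5.05$. For $p=-1$ they are $6.96$, $5.7$, $5.21$ and $5.1$ as the mesh is refined.

For $0<Re<1$, put $\omega=\sqrt{(1+Re)/(1-Re)}$ and $\Omega=\operatorname{diag}(\omega^i)\otimes\operatorname{diag}(\omega^i)$. Then $\Omega^{-1}A\Omega$ is symmetric, and the constant in Proposition 1(ii) is
$$\gamma=2\alpha+4+p-\frac{4(1+Re^2)\cos\pi h}{\sqrt{1-Re^2}}.$$
For $p=0$ and the reported parameters, $\gamma>10$ when $q=1$, and also when $q=10$ and $m\ge20$. Bounded orbits therefore converge in these nonsymmetric cases as well.

**The limit.** For $q=0$, the prescribed solution $x^*$ is an unstable fixed point for every $l$ and every $\alpha$ with $M\succ0$. To see this, note that $m$ is even, so the signature matrix of $x^*$ is $D=I_m\otimes\operatorname{diag}((-1)^i)$. Let $s_i=\sin i\pi h$. The orthogonal vectors $s\otimes s$ and $D(s\otimes s)$ span a subspace on which $A-D$ acts as
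$$\begin{pmatrix}a_1&-1\\-1&4+p\end{pmatrix}.$$
Its determinant is negative for $p\in\{0,-1\}$ and $m\ge10$. Since $R_l\succ0$, the matrix $J_l(D)=I-R_l(A-D)$ has an eigenvalue greater than one.

The reported counts for $p=-1$, $q=0$ point to a solution in the negative orthant instead. There the iteration matrix is $J_{10}(-I)$, whose eigenvalue on $s\otimes s$ is
$$\mu=1-\frac{(1+a_1)(1-t^{10})}{a_1}.$$
Here $t=\alpha/(\alpha+a_1)$ for Picard-SHSS, and $t=(\alpha-a_1)/(\alpha+a_1)$ for Picard-HSS. Table 1 compares the reported counts with $14.7/|\log\mu|$, where the single constant $14.7$ is fitted. All eight counts agree to within one percent. This is evidence, though not a proof, that those runs converged to $(A+I)^{-1}b$.

**Table 1.** Reported and predicted outer iteration counts ($p=-1$, $q=0$).

| Method | | $m=10$ | $m=20$ | $m=40$ | $m=80$ |
|---|---|---|---|---|---|
| Picard-SHSS | $\alpha$ from [12] | 6.96 | 5.7 | 5.21 | 5.1 |
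| | $\mu$ | 0.496 | 0.754 | 0.9146 | 0.97645 |
| | predicted | 21 | 52 | 165 | 617 |
| | reported | 21 | 52 | 166 | 614 |
| Picard-HSS | $\alpha$ from [12] | 13.8 | 11.2 | 10.36 | 10.1 |
| | $\mu$ | 0.541 | 0.788 | 0.9314 | 0.98115 |
| | predicted | 24 | 62 | 207 | 772 |
| | reported | 24 | 62 | 206 | 769 |

## References

1. Bai, Z.-Z., Yang, X.: On HSS-based iteration methods for weakly nonlinear systems. Appl. Numer. Math. 59, 2923–2936 (2009)
2. Chen, C., Yu, D., Han, D.: Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations. IMA J. Numer. Anal. 43, 1036–1060 (2023)
3. Frommer, A., Szyld, D.B.: H-splittings and two-stage iterative methods. Numer. Math. 63, 345–356 (1992)
4. Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. Comput. Optim. Appl. 93, 435–488 (2026)
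5. Lanzkron, P.J., Rose, D.J., Szyld, D.B.: Convergence of nested classical iterative methods for linear systems. Numer. Math. 58, 685–702 (1991)
6. Li, C.-X., Wu, S.-L.: A single-step HSS method for non-Hermitian positive definite linear systems. Appl. Math. Lett. 44, 26–29 (2015)
7. Luo, T., Liu, J., Chen, C., Wang, Q.: A monotone block coordinate descent method for solving absolute value equations. Appl. Math. Lett. 164, 109479 (2025)
8. Luo, Z.-Q., Tseng, P.: On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. SIAM J. Control Optim. 29, 1037–1060 (1991)
9. Luo, Z.-Q., Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. 2, 43–54 (1992)
10. Mangasarian, O.L.: Solution of symmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. 22, 465–485 (1977)
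11. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. 419, 359–367 (2006)
12. Miao, S.-X., Xiong, X.-T., Wen, J.: An inexact Picard iteration method for absolute value equation. arXiv:1509.09102 (2015)
13. Noor, M.A., Iqbal, J., Noor, K.I., Al-Said, E.: On an iterative method for solving absolute value equations. Optim. Lett. 6, 1027–1033 (2012)
14. Pang, J.-S.: Necessary and sufficient conditions for the convergence of iterative methods for the linear complementarity problem. J. Optim. Theory Appl. 42, 1–17 (1984)
15. Rohn, J., Hooshyarbakhsh, V., Farhadsefat, R.: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. 8, 35–44 (2014)
16. Salkuyeh, D.K.: The Picard-HSS iteration method for absolute value equations. Optim. Lett. 8, 2191–2202 (2014)
17. Schnabel, R.B.: Quasi-Newton methods using multiple secant equations. Technical Report CU-CS-247-83, University of Colorado at Boulder (1983)
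18. Wang, H., Xia, Y.: A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346 (2026)
19. Yu, D., Chen, C., Han, D.: An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation. arXiv:2103.10129 (2021)
20. Zhou, H.-Y., Wu, S.-L., Li, C.-X.: Newton-based matrix splitting method for generalized absolute value equation. J. Comput. Appl. Math. 394, 113578 (2021)
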